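\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{informal}{Informal Theorem}
\newtheorem*{assumption}{XOR assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\maj}{\mathrm{maj}}

\title{Incentive-compatible subgroup fairness is computationally hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that serves overlapping groups should predict each group as well as the best available rule does (Individual Rationality). It should also give no group a reason to hide the rules it knows (Incentive Compatibility). Blum and Lykouris obtained the first property efficiently, obtained both by running a separate learner on every intersection of groups, and asked whether this enumeration can be avoided. We show that it cannot, under standard assumptions on noisy parities. For every polynomial-time learner and every polynomial horizon, there is an i.i.d.\ classification problem on which some group has linear regret or gains linearly by hiding rules. We also determine the best efficient guarantee up to a logarithmic factor. For a group with $T(g)$ members spread over $M(g)$ intersections it is $\sqrt{M(g)T(g)}$, which is what enumeration achieves. An exponential-time learner removes the dependence on $M(g)$, so the obstacle is computational. These results use rules that serve as benchmarks for more than one group. When each rule belongs to a single group, we prove a corresponding impossibility for coalitions.
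\end{abstract}

\section{Introduction}

One way to make a prediction system fairer is to let the affected people improve it. A lender, for instance, can invite advocacy groups to submit prediction rules, and promise each group accuracy comparable to that of the best rule submitted. Blum and Lykouris \cite{BL} showed that sleeping experts algorithms keep this promise efficiently, even when groups overlap and people arrive in adversarial order. They interpreted it as \emph{Individual Rationality} (IR), because no group would do better on its own.

Such a system depends on groups handing over what they know. It should therefore also satisfy \emph{Incentive Compatibility} (IC): withholding rules should not improve the predictions a group receives. Blum and Lykouris found that the sleeping experts algorithm AdaNormalHedge violates IC. They repaired this by treating every intersection of groups as a separate learning problem. There can be exponentially many intersections, and nothing learned about one is used on another. The open question highlighted in their paper is whether IR and IC can be achieved together efficiently \cite[Sections 1.1 and 4.3]{BL}.

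We answer this question negatively. The reason is that the choice of which rules to hide carries information. Suppose that a secret subset of the rules is reliable. If only those rules are submitted, IR forces the learner to use them well. IC then requires the learner to do equally well when all the rules are submitted, although it is no longer told which ones are reliable. We show that this can amount to solving a system of noisy parity equations.

\subsection{Our contribution}

Let $m$ be the number of groups, $N$ the number of rules (or \emph{experts}), and $T$ the number of people. The open question is necessarily about rates. The enumeration algorithm can open an intersection only when someone from it arrives, which makes it fast, but it guarantees nothing until intersections begin to repeat. We therefore ask what a learner with running time $\poly(m,N,T)$ can guarantee by time $T$.

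\begin{informal}[Theorem~\ref{thm:linear}]
If noisy XOR is hard, then for every efficient learner and every polynomial horizon there is an instance on which some group has linear regret or gains linearly by hiding experts. This holds for i.i.d.\ binary classification with full feedback.
\end{informal}

We obtain a similar conclusion from the standard learning parity with noise (LPN) problem. Its best known algorithm takes time $2^{O(D/\log D)}$ in dimension $D$ \cite{BKW}.

\begin{informal}[Theorem~\ref{thm:lpn}]
An efficient learner whose regret and gain from hiding are at most $\poly(m,N)\,T^{1-\alpha}$, for any constant $\alpha>0$, would solve LPN in time $2^{O(\sqrt D)}$.
\end{informal}

We next determine the price of IC. Let group $g$ have $T(g)$ members, who occupy $M(g)$ intersections. IR alone can be achieved efficiently at rate $\widetilde O(\sqrt{T(g)})$.

\begin{informal}[Theorems~\ref{thm:rate} and~\ref{thm:exp}, Proposition~\ref{prop:enum}]
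If noisy XOR is hard, the best rate at which an efficient learner achieves both IR and IC is $\sqrt{M(g)T(g)}$, up to a factor $\sqrt{\log N}$. Enumeration attains this rate. With running time exponential in $N$, the rate $\widetilde O(\sqrt{N\,T(g)})$ is achievable.
\end{informal}

The lower bound holds when $M(g)$ is an arbitrarily large polynomial in $m$ and $N$. Its constant depends only on the degree of the polynomial that bounds the horizon. Under the subexponential form of the assumption, it applies even to learners with running time $2^{N^{1-\varepsilon}}$.

These results follow the definition in \cite{BL}, in which a hidden expert leaves the system altogether. They use experts that are benchmarks for at least two groups, as happens whenever all groups compete with a common class. In Section~\ref{sec:variants} we also treat experts that each belong to one group. There we show that every efficient sleeping experts algorithm can be manipulated by a coalition, with a linear gain for each member. We prove no lower bound for a single deviating group in that restricted case. Finally, we extend the lower bound to the pay-for-feedback model.

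\subsection{Related work}

The closest work is \cite{BL}. Its negative result on IC concerns a particular algorithm and uses two groups, so enumeration solves that instance easily. Later work developed multi-group learning in the batch setting \cite{RY,TH}, made it oracle-efficient \cite{AAKRZ,DHL,Oko}, and applied it to bias bounties \cite{GKR}. We are not aware of an earlier lower bound on hiding experts that applies to all efficient learners. Roughgarden and Schrijvers \cite{RS} and Freeman et al.\ \cite{FPPV} study a different incentive problem, in which experts distort their forecasts to gain influence. Conflicts between truthfulness and efficient computation are known in mechanism design with payments \cite{PSS}.

On the technical side, Kanade and Steinke \cite{KS} connected sleeping experts to learning disjunctions, in order to show that competing with the best ranking of experts is hard. We use the same correspondence between variables and awake experts. In our setting the regret guarantee is easy by itself, and IC compares the learner only with its own other runs. The learner could meet IC by making those runs worse, so the main step is to show that IR prevents this.

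Our instances are disjunctions with Massart-type noise. Hardness under such noise was established for halfspaces by Chen et al.\ \cite{CKMY} for statistical queries, and by Diakonikolas et al.\ \cite{DKMR} under lattice assumptions. We derive the elementary version that we need from scratch. Using a learner as a distinguisher follows Daniely et al.\ \cite{DLS}, and our encoding of LPN by segments is the one described in \cite[Section 2.3]{BBTV}.

\section{Basic model}

\paragraph{Online learning with groups.}
There is a set $\G$ of $m$ groups and a set $\F$ of $N\ge2$ experts. Each group $g$ has a list $\F(g)\subseteq\F$. Person $t\in[T]$ belongs to the groups $\G_t\subseteq\G$ and has a label $y_t\in\{\pm1\}$, and expert $f$ predicts $f(t)\in\{\pm1\}$. The sequence is fixed before the learner tosses its coins. An overall regret guarantee corresponds to a group containing everybody.

Let $T(g)$ be the number of members of $g$. An \emph{occupied intersection} is a set that occurs as $\G_t$ for some $t$. We write $M(g)$ for the number of occupied intersections containing $g$.

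\paragraph{Submitted experts.}
A \emph{pool} is a set $R\subseteq\F$ that contains a fixed default expert $f_0$. We write $\A(R)$ for learner $\A$ run with pool $R$. It is given $T$, $\G$, $R$ and the lists $\F(g)\cap R$. In round $t$ it sees only $\G_t$ and the predictions of the experts in $R$. It then predicts $\hat y_t$ and observes $y_t$. The learner is \emph{efficient} if its total running time is $\poly(m,N,T)$.

Our lower bounds let the learner predict any label. Our upper bounds always follow either $f_0$ or an expert on the list of a group in $\G_t$, and they hold for arbitrary losses in $[0,1]$.

\paragraph{Regret and gain from hiding.}
Let $L_g(R)$ be the number of mistakes of $\A(R)$ on members of $g$, in expectation over its coins. Let $L_g(f)$ be the number made by expert $f$. Define
\[
\Reg_g(R)=\max_{f\in\F(g)\cap R}\bigl(L_g(R)-L_g(f)\bigr),\qquad
\Gain_g(R)=\max_{H\subseteq\F(g)\setminus\{f_0\}}\bigl(L_g(R)-L_g(R\setminus H)\bigr),
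\]
where an empty maximum is $0$. IR requires $\Reg_g$ to be $o(T(g))$, and IC requires the same of $\Gain_g$. Every pool is itself a valid input, so both requirements apply to every pool.

\paragraph{Noisy parities.}
Fix a rational $\rho\in(0,1)$. A \emph{parity sample} with secret $z\in\{0,1\}^n$ is a pair $(v,b)\in\{0,1\}^n\times\{\pm1\}$ with $\E[b\mid v]=\rho(-1)^{\langle z,v\rangle}$. In a \emph{random sample}, $b$ is uniform and independent of $v$. In LPN the vector $v$ is uniform. In noisy $d$-XOR it is uniform among vectors of weight $d$.

An algorithm receives independent samples, which are either all random or all parity samples with the same uniform secret. It \emph{solves} the problem if, for all large $n$, it identifies each case with probability at least $0.9$.

\begin{assumption}
There is a $\rho$ such that, for every $c$ and all sufficiently large constants $d$, no randomized polynomial-time algorithm solves noisy $d$-XOR from $n^c$ samples. The \emph{strong form} asserts the same for time $2^{O(n^{1-\varepsilon})}$, for every $\varepsilon>0$ and all $d$ sufficiently large in terms of $c$ and $\varepsilon$.
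\end{assumption}

Assumptions of this type go back to \cite{Fei,Ale}. The usual conjecture is that polynomial time requires about $n^{d/2}$ samples. Both forms agree with the best known algorithms \cite{RRS,SH} and are supported by sum-of-squares lower bounds \cite{KMOW}.

\section{Hardness of Incentive Compatibility}\label{sec:hard}

In this section we show that a learner satisfying IR and IC detects a hidden set of reliable experts. We then hide such a set using noisy parities.

\subsection{What IR and IC force together}

\paragraph{Sources.}
Let $V$ be a set of size $n$. A \emph{source} is a distribution on pairs $(x,s)$, where $x$ is a $k$-element subset of $V$ and $s\in\{\pm1\}$. Write $\nu(x)=\E[s\mid x]$. The source is \emph{null} if $\nu\ge0$ everywhere. For $I\subseteq V$ and $\gamma>0$, it is \emph{$(I,\gamma)$-planted} if
\[
\nu(x)\ge0\ \text{ when }x\cap I\ne\emptyset,\qquad
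\nu(x)\le0\ \text{ when }x\cap I=\emptyset,\qquad
\E\bigl[|\nu(x)|\,\mathbf 1\{x\cap I=\emptyset\}\bigr]\ge\gamma .
\]

\paragraph{The instance.}
There is a group $g_0$ containing everybody, and a group $g_j$ for each $j\in V$. The experts are $f_0$ and $f_j$ for $j\in V$. We take $\F(g)=\F$ for every group. Sections~\ref{sec:hard} and~\ref{sec:rate} use only that $f_j$ is on the lists of $g_j$ and $g_0$.

Fix $M$ and an odd number $r$. Draw independent samples $(x_i,s_i)$, $i\in[M]$, from the source. The sequence has length $T=Mr$ and consists of $M$ blocks of $r$ consecutive people. Block $i$ is generated with fresh randomness as follows.
\begin{enumerate}
\item Its people belong to $g_0$ and to the groups $g_j$ with $j\in x_i$.
\item They receive signs $e_t$, uniform on $\{\pm1\}^r$ conditioned on having majority $s_i$. They also receive independent uniform signs $\sigma_t$. The label is $y_t=\sigma_te_t$.
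\item The experts $f_j$ with $j\in x_i$ predict $\sigma_t$. All other experts, including $f_0$, predict $+1$.
\end{enumerate}
The signs $e_t$ are easy to sample: draw a uniform vector and negate it if necessary. For $r=1$ we have $e_t=s_t$, and the people are i.i.d.

One can think of $\sigma_t$ as a recommendation, which is helpful when $\nu(x_i)>0$ and harmful when $\nu(x_i)<0$. In a planted source, the experts indexed by $I$ never pass on a harmful recommendation.

\paragraph{Scores.}
The \emph{score} of a predictor on a block is $r$ minus twice its loss there. Let $S_i(R)=\sum_t\hat y_ty_t$ be the score of $\A(R)$ on block $i$. Let $B_i=\sum_te_t$ be the score of following the recommendation, which is the score of $f_j$ for each $j\in x_i$. A pool \emph{covers} block $i$ if it contains such an $f_j$.

Write $X=(x_1,\dots,x_M)$ and $\nu_i=\nu(x_i)$. Let $\beta=\E|Z|$, where $Z$ is a sum of $r$ independent uniform signs. We have $\beta=1$ when $r=1$. In general, H\"older's inequality gives $r=\E Z^2\le\beta^{2/3}(\E Z^4)^{1/3}\le\beta^{2/3}(3r^2)^{1/3}$, so $\beta\ge\sqrt{r/3}$.

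\begin{lemma}\label{lem:block}
For every source, learner, pool $R$ and block $i$:
\begin{enumerate}
\item[(a)] $\E[B_i\mid X]=\beta\nu_i$;
\item[(b)] if $\nu_i\ge0$, then $\E[S_i(R)\mid X]\le\beta\nu_i$;
\item[(c)] if $R$ does not cover block $i$, then $\E[S_i(R)\mid X]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $X$. The blocks are independent, and the sign vector $e$ of block $i$ has probability $2^{-r}(1+\nu_i\maj(e))$. Since $\maj(e)\sum_te_t=|\sum_te_t|$, this gives (a).

For (b), let $t$ be a round of the block. Let $\mathcal H_t$ consist of the learner's coins, all the recommendations, and the signs $e_u$ with $u<t$. Then $\mathcal H_t$ determines $\hat y_t\sigma_t$. Majority is monotone and $\nu_i\ge0$, so changing $e_t$ from $-1$ to $+1$ never lowers the probability of $e$. Hence $\E[e_t\mid\mathcal H_t]\ge0$, and
\[
\E[\hat y_ty_t\mid\mathcal H_t]=\hat y_t\sigma_t\,\E[e_t\mid\mathcal H_t]\le\E[e_t\mid\mathcal H_t].
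\]
Take expectations, sum over the block, and apply (a).

For (c), no expert in $R$ reveals $\sigma_t$. It is therefore independent of $(\hat y_t,e_t)$, and $\E[\hat y_t\sigma_te_t]=0$.
\end{proof}

\paragraph{The test statistic.}
We run the learner with all the experts and compare it with the recommendation:
\[
W=\sum_{i=1}^M\bigl(S_i(\F)-B_i\bigr)\in[-2T,2T].
\]
Computing $W$ requires only $M$ samples from the source. The pool $R_I=\{f_0\}\cup\{f_j:j\in I\}$ appears only in the analysis.

\begin{lemma}\label{lem:key}
For a null source, $\E W\le0$. For an $(I,\gamma)$-planted source,
\begin{equation}\label{eq:key}
\E W\ \ge\ \gamma\beta M-2\,\E\Bigl[\Gain_{g_0}(\F)+\sum_{j\in I}\Reg_{g_j}(R_I)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
The null case follows from parts (a) and (b) of Lemma~\ref{lem:block}.

In the planted case, let $w_i=|x_i\cap I|$ and $\Delta_i=\E[B_i-S_i(R_I)\mid X]$. If $w_i\ge1$ then $\nu_i\ge0$, so $\Delta_i\ge0$. The learner thus cannot offset a shortfall on one covered block by a surplus on another, and
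\[
\sum_{i:\,w_i\ge1}\Delta_i\ \le\ \sum_iw_i\Delta_i\ =\ \sum_{j\in I}\ \sum_{i:\,j\in x_i}\Delta_i
\ =\ 2\sum_{j\in I}\E\bigl[L_{g_j}(R_I)-L_{g_j}(f_j)\mid X\bigr].
\]
Taking expectations,
\begin{equation}\label{eq:covered}
\E\sum_{i:\,w_i\ge1}\Delta_i\ \le\ 2\,\E\sum_{j\in I}\Reg_{g_j}(R_I).
\end{equation}
If $w_i=0$, parts (a) and (c) give $\Delta_i=\beta\nu_i=-\beta|\nu_i|$. On these blocks the learner cannot follow the harmful recommendation, because it does not see it. Adding the two kinds of blocks,
\[
\E\sum_i\bigl(S_i(R_I)-B_i\bigr)\ \ge\ \gamma\beta M-2\,\E\sum_{j\in I}\Reg_{g_j}(R_I).
\]
Finally, $g_0$ can turn the pool $\F$ into $R_I$ by hiding $\{f_j:j\in V\setminus I\}$. Therefore
\[
\E\sum_i\bigl(S_i(R_I)-S_i(\F)\bigr)=2\,\E\bigl[L_{g_0}(\F)-L_{g_0}(R_I)\bigr]\le2\,\E\,\Gain_{g_0}(\F).
\]
The last two displays give \eqref{eq:key}.
\end{proof}

We will use the following consequence of Hoeffding's inequality. Suppose that $\E W\le a$ for the null source and $\E W\ge a+\tau$ for the planted source, where $a$ and $\tau$ are known. Then the average of $O((T/\tau)^2)$ independent copies of $W$ tells the two apart with error probability at most $0.01$.

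\subsection{Hiding the reliable experts}

\begin{lemma}\label{lem:source}
Let $k\ge4$ be even. Each of the following transformations turns random samples into samples of a null source, and parity samples into samples of an $(I,\gamma)$-planted source. The set $I$ depends on the secret, but the transformations do not.
\begin{enumerate}
\item[(a)] One sample of noisy $(k-1)$-XOR yields one sample in which $x$ is a uniform $k$-subset of $V=[n]$. Here $I=\{j:z_j=1\}$. If $|I|\le0.6n$ and $n\ge15k$, we may take $\gamma=\rho3^{-k}/k$.
\item[(b)] An expected $2^h$ samples of LPN in dimension $kh$ yield one sample, with $|V|=k2^h$. For every secret we may take $\gamma=\rho2^{-k}/k$.
\end{enumerate}
Both take expected time $\poly(|V|)$ per sample.
\end{lemma}

\begin{proof}
In both cases we first produce a set $x$, a marked element $j$ that is uniform in $x$ given $x$, and a sign $b$. For random samples, $b$ is uniform and independent of $(x,j)$. For parity samples,
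\begin{equation}\label{eq:marked}
\E[b\mid x,j]=\rho\,(-1)^{|(x\setminus\{j\})\cap I|}.
\end{equation}

For (a), take a sample $(v,b)$. Choose $j$ uniformly outside the support of $v$, and let $x$ be the support together with $j$.

For (b), split vectors into $k$ segments of length $h$. Let $V=[k]\times\{0,1\}^h$ and $I=\{(a,u):\langle z_a,u\rangle\text{ is odd}\}$. Choose $a\in[k]$ uniformly and draw samples $(v,b)$ until segment $v_a$ is zero. Replace $v_a$ by a fresh uniform string. Set $x=\{(1,v_1),\dots,(k,v_k)\}$ and $j=(a,v_a)$. The resulting $v$ is uniform and independent of $a$, and \eqref{eq:marked} holds.

Now forget the mark. With $w=|x\cap I|$, averaging \eqref{eq:marked} over $j$ gives
\[
\E[b\mid x]=\frac\rho k\Bigl((k-w)(-1)^w+w(-1)^{w-1}\Bigr)=\rho\,\phi(w),\qquad\text{where }\phi(w)=(-1)^w\Bigl(1-\frac{2w}k\Bigr).
\]
We have $\phi(0)=1$ and $|\phi(w)|\le1-2/k$ for $1\le w\le k-1$. Since $k$ is even, $\phi(k)=-1$.

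With probability $1/2$ set $s=-b$. Otherwise let $s$ be an independent sign with mean $\rho(1-2/k)$. Random samples give $\nu=\frac\rho2(1-2/k)>0$. Parity samples give
\[
\nu(x)=\frac\rho2\Bigl(1-\frac2k-\phi(w)\Bigr),
\]
which is nonnegative for $w\ge1$ and equals $-\rho/k$ for $w=0$.

It remains to bound $\Pr[w=0]$. In (a) it is at least $((0.4n-k)/n)^k\ge3^{-k}$. In (b) the segments are independent and each inner product is even with probability at least $1/2$, so it is at least $2^{-k}$.
\end{proof}

We call an XOR secret \emph{typical} if $|I|\le0.6n$. A uniform secret is typical with probability $1-o(1)$.

\subsection{The lower bounds}

\begin{theorem}\label{thm:linear}
Under the XOR assumption, for every integer $c\ge2$ there is a $\kappa>0$ with the following property. For every efficient learner and infinitely many $n$, there are a distribution over people with $n+1$ groups and $n+1$ experts, a pool $R$, and a group $g$ of probability at least $1/n$, such that on $T=n^c$ independent draws
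\[
\E\,\Reg_g(R)>\kappa\,\E\,T(g)\qquad\text{or}\qquad\E\,\Gain_g(R)>\kappa\,\E\,T(g).
\]
\end{theorem}

\begin{proof}
Choose an even $k\ge4$ such that noisy $(k-1)$-XOR is hard with $n^{c+1}$ samples. Let $\gamma=\rho3^{-k}/k$ and $\kappa=\gamma/(4(k+1))$. Suppose that, for some efficient learner, the conclusion fails for all large $n$.

Build the instance with $r=1$ and $M=T$ from the source of Lemma~\ref{lem:source}(a). Every group has probability at least $k/n$. Every person is in $k+1$ groups, so $\sum_gT(g)=(k+1)T$. The expectation on the right of \eqref{eq:key} is therefore at most $\kappa(k+1)T=\gamma T/4$.

By Lemma~\ref{lem:key}, $\E W\ge\gamma T/2$ for every typical secret, while $\E W\le0$ for random samples. Averaging $O(\gamma^{-2})$ copies of $W$ solves noisy $(k-1)$-XOR in polynomial time from $O(n^c)$ samples. This is a contradiction.
\end{proof}

The next theorem is an unconditional reduction.

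\begin{theorem}\label{thm:lpn}
Let $\alpha\in(0,1)$. Suppose that an efficient learner has $\Reg_g(R)$ and $\Gain_g(R)$ at most $Q(m+N)\,T^{1-\alpha}$ for all sequences, pools and groups. Then the following hold for every fixed $\rho$.
\begin{enumerate}
\item[(a)] If $Q$ is a polynomial, LPN in dimension $D$ can be solved in time $2^{O(\sqrt D)}$.
\item[(b)] If $Q(u)\le2^{u^{o(1)}}$, it can be solved in time $2^{\varepsilon D/\log D}$ for every $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $h$, let $k\ge4$ be the smallest even integer with $kh\ge D$. Pad the vectors with uniform coordinates to dimension $kh$, which corresponds to padding the secret with zeros. Apply Lemma~\ref{lem:source}(b), so that $n=k2^h$ and $\gamma=\rho2^{-k}/k$. For a known bound $\bar Q\ge\max\{1,Q(2n+2)\}$, take $r=1$ and
\[
T=\Bigl\lceil\bigl(4(n+1)\bar Q/\gamma\bigr)^{\lceil1/\alpha\rceil}\Bigr\rceil .
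\]
The expectation on the right of \eqref{eq:key} is at most $(n+1)\bar QT^{1-\alpha}\le\gamma T/4$. Hence $O(\gamma^{-2})$ copies of $W$ distinguish the two cases. The expected running time is at most $(2^{k+h}\bar Q)^C$, where $C$ depends only on the learner, $\alpha$ and $\rho$. Stopping after $100$ times this bound adds at most $0.01$ to the error probability.

For (a), take $h=\lceil\sqrt D\rceil$. Then $k=O(\sqrt D)$ and $\bar Q=2^{O(\sqrt D)}$.

For (b), take $h=\lceil K\log D\rceil$ for a constant $K$. Then $n=\poly(D)$, so $\bar Q=2^{\sqrt D}$ is valid for large $D$. The running time is $2^{(C/K+o(1))D/\log D}$, and $K$ is arbitrary.
\end{proof}

Conclusion (a) would refute the $2^{\omega(\sqrt D)}$ hardness of LPN that is assumed in cryptography \cite{YZ}. Conclusion (b) would improve on the exponent of \cite{BKW} by an arbitrarily large factor.

\section{Enumerating intersections is optimal}\label{sec:rate}

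In the instances above, people rarely share an intersection. One might hope that an efficient learner improves on enumeration once intersections repeat. We now rule this out by using blocks of length $r>1$.

\subsection{A lower bound for every intersection size}

Call a sequence with $n+1$ groups \emph{$(M,r)$-regular} if it has exactly $M$ occupied intersections, each with $r$ people, and $M(g)\ge M/n$ for every group. The last condition ensures that the lower bound is not caused by small groups.

\begin{theorem}\label{thm:rate}
Under the XOR assumption, for every integer $c\ge2$ there is a $\kappa>0$ with the following property. Let $M=M(n)$ and $r=r(n)$ be computable in time $\poly(n)$, with $r$ odd and $n^2\le M\le Mr\le n^c$. For every efficient learner and infinitely many $n$, there are an $(M,r)$-regular sequence with $n+1$ groups and $n+1$ experts, a pool $R$, and a group $g$ such that
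\[
\max\{\Reg_g(R),\Gain_g(R)\}>\kappa\sqrt{M(g)\,T(g)} .
\]
Under the strong form, this holds for learners with running time $2^{O(N^{1-\varepsilon})}\poly(m,N,T)$, with $\kappa$ depending also on $\varepsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Choose an even $k\ge4c$ such that noisy $(k-1)$-XOR is hard with $n^{c+1}$ samples in the relevant running time. Let $\gamma=\rho3^{-k}/k$ and $\kappa=\gamma/(8(k+1))$. Suppose that the conclusion fails for all large $n$, and build the instance from the source of Lemma~\ref{lem:source}(a).

Two of the sets $x_i$ coincide with probability at most $M^2/\binom nk=O(n^{-2c})$. Each $j$ lies in $kM/n$ of the sets in expectation. By a Chernoff bound, it lies in fewer than $M/n$ with probability at most $e^{-kM/(8n)}\le e^{-n}$. So the sequence is regular except with probability $O(n^{-2c})$.

On a regular sequence, $\sqrt{M(g)T(g)}=M(g)\sqrt r$ and $\sum_gM(g)=(k+1)M$. On any sequence, the bracket in \eqref{eq:key} is at most $(k+1)T$. Its expectation is therefore at most
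\[
\kappa(k+1)M\sqrt r+o(1)=\tfrac18\gamma M\sqrt r+o(1).
\]
Since $\beta\ge\sqrt{r/3}$, Lemma~\ref{lem:key} gives $\E W\ge\frac14\gamma M\sqrt r$ for every typical secret and large $n$. For random samples, $\E W\le0$. Thus $O(r/\gamma^2)$ copies of $W$ distinguish the two cases. They use $O(Mr)=O(n^c)$ samples and polynomially many runs of the learner, which contradicts the assumption.
\end{proof}

\subsection{Matching upper bounds}

The following is the finite-horizon form of the enumeration result in \cite[Section 4.2]{BL}. It rests on the fact that exponential weights never beats the best expert \cite{GM}. We include the argument for completeness.

\begin{proposition}[after \cite{BL}]\label{prop:enum}
There is an efficient learner for which $\Reg_g(R)$ and $L_g(R)-L_g(R')$ are $O(\sqrt{M(g)T(g)\log N})$, for all groups $g$ and all pools $R'\subseteq R$.
\end{proposition}

\begin{proof}
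Split the people of each occupied intersection into epochs of nominal lengths $1,2,4,\dots$. This split does not depend on the pool. In an epoch of nominal length $\tau$, run exponential weights with uniform initial weights and rate $\eta=\sqrt{(\ln N)/\tau}$. Use $f_0$ and the experts of $R$ on the lists of the intersection's groups.

Let $L_f$ be the loss of expert $f$ in the epoch and $L^\star(R)$ the smallest such loss. The standard analysis bounds the learner's loss by $L^\star(R)+2\sqrt{\tau\ln N}$. Writing $p_t$ for its distribution and $\ell_t$ for the losses, Jensen's inequality also gives
\[
\sum_t\langle p_t,\ell_t\rangle\ \ge\ -\frac1\eta\sum_t\ln\langle p_t,e^{-\eta\ell_t}\rangle
\ =\ -\frac1\eta\ln\Bigl(\operatorname*{avg}_fe^{-\eta L_f}\Bigr)\ \ge\ L^\star(R).
\]
Since $L^\star(R)\le L^\star(R')$, the epoch contributes at most $2\sqrt{\tau\ln N}$ to each of the two quantities. Sum over epochs, and apply the Cauchy--Schwarz inequality over the $M(g)$ intersections.
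\end{proof}

With exponential time, the dependence on intersections disappears. The learner simulates every possible deviation and treats it as one more sleeping expert.

\begin{theorem}\label{thm:exp}
There is a learner using $3^N\poly(m,N,T)$ arithmetic operations such that, for all groups $g$ and all pools $R'\subseteq R$,
\[
\Reg_g(R)=O\Bigl(\sqrt{T(g)\log(mNT)}\Bigr),\qquad
L_g(R)-L_g(R')=O\Bigl(\sqrt{T(g)\bigl(N+\log(mT)\bigr)}\Bigr).
\]
\end{theorem}

\begin{proof}
We define $\A(R)$ by induction on $|R|$. For each group $g$ it has two kinds of \emph{advisors}, which are awake exactly on the members of $g$.
\begin{itemize}
\item For each $f\in\F(g)\cap R$, one advisor follows $f$. Its prior weight is $1/(mN)$.
\item For each pool $R'\subsetneq R$, one advisor plays the distribution of $\A(R')$. Its prior weight is $1/(m2^N)$.
\end{itemize}
The prior weights $q_a$ sum to at most $2$. We combine the advisors by a standard sleeping experts update \cite{BM,GSV}.

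Let $J=\lceil\log_2T\rceil+1$. For each advisor $a$ and each $\eta\in\{2^{-1},\dots,2^{-J}\}$, keep a weight $w_{a,\eta}$ that starts at $q_a$. Follow an awake advisor $a$ with probability proportional to $\sum_\eta\eta w_{a,\eta}$, and follow $f_0$ if none is awake. Let $\xi_t(a)$ be the learner's expected loss minus that of $a$ if $a$ is awake, and $0$ otherwise. After round $t$, multiply $w_{a,\eta}$ by $1+\eta\xi_t(a)$.

The choice of probabilities gives $\sum_{a,\eta}\eta w_{a,\eta}\xi_t(a)=0$, so the total weight stays at most $2J$. Let $a$ be an advisor of $g$ and $\lambda=\ln(2J/q_a)$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
\[
\sum_t\xi_t(a)\le\lambda/\eta+\eta\,T(g)\qquad\text{for every }\eta\text{ in the grid}.
\]
If $T(g)>4\lambda$, some grid point lies between $\frac12\sqrt{\lambda/T(g)}$ and $\sqrt{\lambda/T(g)}$, so $\sum_t\xi_t(a)\le3\sqrt{\lambda T(g)}$. Otherwise the same bound follows from $\sum_t\xi_t(a)\le T(g)$. The two kinds of advisors give the two claims.

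The distribution of $\A(R')$ is a deterministic function of the data visible with pool $R'$. Hence $\A(R)$ can compute all these distributions in order of increasing $|R'|$. There are at most $3^N$ nested pairs of pools, which gives the operation count.
\end{proof}

\paragraph{On the optimality of the bounds.}
Theorem~\ref{thm:rate} and Proposition~\ref{prop:enum} differ by $O(\sqrt{\log N})$ for each fixed $c$. On regular sequences, Theorem~\ref{thm:exp} beats the lower bound by a factor of order at least $\sqrt M/n$, which can be any polynomial. Under the strong form of the assumption, the exponent $N$ in its running time cannot be lowered to $N^{1-\varepsilon}$.

\section{Private experts and one-sided feedback}\label{sec:variants}

\subsection{Coalitions with disjoint lists}

Suppose now that $\F(g_0)=\{f_0\}$ and $\F(g_j)=\{f_j\}$, and that $f_j$ abstains outside $g_j$. This is the classical sleeping experts problem. Lemma~\ref{lem:block} and inequality \eqref{eq:covered} hold with the same proofs. The next theorem therefore applies to every efficient sleeping experts algorithm with a polynomial rate.

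\begin{theorem}\label{thm:coalition}
Make the XOR assumption. Let $\A$ be an efficient learner with regret at most $\poly(m)\,T^{1-\alpha}$ on instances with these lists, for some $\alpha>0$. For every sufficiently large integer $c$ there is a $\kappa>0$ such that the following holds for infinitely many $n$. There are a distribution over people, with $n+1$ groups each of probability at least $1/n$, and a nonempty set $C\subseteq[n]$, such that on $T=n^c$ independent draws
\[
\E\bigl[L_g(\F)-L_g(\F\setminus\{f_j:j\in C\})\bigr]\ \ge\ \kappa\,\E\,T(g)
\]
for every $g=g_j$ with $j\in C$, and also for $g=g_0$.
\end{theorem}

\begin{proof}
Take $c$ large enough that the right side of \eqref{eq:covered} is $o(T/n)$. Choose an even $k\ge4$ such that noisy $(k-1)$-XOR is hard with $n^{c+3}$ samples. Let $\gamma=\rho3^{-k}/k$ and $\kappa=\gamma/8$. Use $r=1$ and the source of Lemma~\ref{lem:source}(a). Let $W_g$ be the part of the sum $W$ that comes from members of $g$. For random samples, Lemma~\ref{lem:block} gives $\E W_g\le0$ for every group.

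Fix a typical secret, let $C=[n]\setminus I$, and let $g$ be $g_0$ or some $g_j$ with $j\in C$. A member of $g$ has $x\cap I=\emptyset$ with probability at least $((0.4n-k)/n)^k\ge3^{-k}$. Such a member has $\Delta_i=-\rho/k$. All covered blocks have $\Delta_i\ge0$, so \eqref{eq:covered} also bounds the sum over the covered blocks in $g$. Hence
\[
\E\sum_{i\text{ in }g}\bigl(S_i(R_I)-B_i\bigr)\ \ge\ \gamma\,\E\,T(g)-o(T/n).
\]
If the claimed inequality fails for this $g$, then for large $n$
\[
\E W_g\ \ge\ (\gamma-2\kappa)\,\E\,T(g)-o(T/n)\ \ge\ \gamma T/(2n).
\]
Suppose that the theorem fails for all large $n$. Then every typical secret has such a group. By Hoeffding's inequality and a union bound, $O(n^2\log n)$ runs estimate all $n+1$ means to within $\gamma T/(8n)$ with probability $0.99$. Comparing the largest estimate with $\gamma T/(4n)$ solves noisy $(k-1)$-XOR from at most $n^{c+3}$ samples, which is a contradiction.
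\end{proof}

\paragraph{Hiding a single expert.}
Remove the experts of $C$ one at a time. At some step, removing a single $f_j$ lowers the expected loss of the whole population by at least $\kappa T/n$. Either $g_j$ gains at least half of this by hiding its own expert, or submitting that expert costs the people outside $g_j$ at least half of it. So an efficient learner cannot achieve IR and IC at polynomial rates while also protecting non-members from a group's submission.

\subsection{Pay-for-feedback}

An apple tasting learner sees the label only after a positive prediction. It is a special case of a full-feedback learner, so all the lower bounds above apply to it.

In the \emph{pay-for-feedback} model of \cite{BL}, the learner sees a label only by asking for it, and its loss in that round is then $1$. The analysis of the first reduction in \cite{BL}, which enumerates intersections, gives regret $O(M(g)^{1/3}T(g)^{2/3}\sqrt{\log N})$. Their other two reductions remove the dependence on intersections. We show that this dependence is needed once IC is required.

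\begin{theorem}\label{thm:pay}
Under the XOR assumption, for every integer $c\ge2$ there is a $\kappa>0$ with the following property. Let $M$ and $r$ be computable in time $\poly(n)$, with $r$ a perfect cube and $T=Mr\le n^c$. For every efficient pay-for-feedback learner and infinitely many $n$, there is a sequence of length $T$ with $2n+1$ groups, $n+1$ experts and at most $M$ occupied intersections, on which some pool $R$ and group $g$ satisfy
\[
\max\{\Reg_g(R),\Gain_g(R)\}>\kappa\,M^{1/3}T^{2/3}/n .
\]
\end{theorem}

In particular, no efficient learner has rate $\poly(m,N)\,M^{1/3-\varepsilon}T^{2/3}$ for any $\varepsilon>0$.

\begin{proof}[Proof sketch]
Two changes are needed. Appendix~\ref{app:pay} gives the full proof.
\begin{enumerate}
\item The signs in a block now have a bias of order $r^{-1/3}$ towards $s_i$. Buying enough labels to learn $s_i$ costs more than this knowledge is worth.
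\item The learner can now worsen its own performance on uncovered blocks by buying useless labels. We add the complements of the groups $g_j$, and show that their IC constraints prevent this.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusions}

Sleeping experts let a learner serve overlapping groups without paying for their intersections. We have shown that, under standard assumptions, this advantage is lost once groups may withhold experts and the learner must be efficient. Treating every intersection separately is then optimal up to a logarithmic factor, although an exponential-time learner does much better.

Our lower bounds leave room for positive results in restricted settings. They do not cover a single deviating group with disjoint lists, provided that coalitions and harm to non-members are tolerated. They also use groups that overlap in an unstructured way. It would be interesting to identify natural families of groups that have many intersections and still admit efficient learners satisfying IR and IC.

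\begin{thebibliography}{99}
\small
\bibitem{AAKRZ} K. Acharya, E. R. Arunachaleswaran, S. Kannan, A. Roth, and J. Ziani. Oracle efficient algorithms for groupwise regret. ICLR, 2024.
\bibitem{Ale} M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
\bibitem{BBTV} K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
\bibitem{BKW} A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. Journal of the ACM, 2003.
\bibitem{BL} A. Blum and T. Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020. arXiv:1909.08375.
\bibitem{BM} A. Blum and Y. Mansour. From external to internal regret. JMLR, 2007.
\bibitem{CKMY} S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.
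\bibitem{DLS} A. Daniely, N. Linial, and S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.
\bibitem{DHL} S. Deng, D. Hsu, and J. Liu. Group-wise oracle-efficient algorithms for online multi-group learning. NeurIPS, 2024.
\bibitem{DKMR} I. Diakonikolas, D. M. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.
\bibitem{Fei} U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.
\bibitem{FPPV} R. Freeman, D. M. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. ICML, 2020.
\bibitem{GSV} P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. COLT, 2014.
\bibitem{GKR} I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. FAccT, 2022.
\bibitem{GM} E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. Machine Learning, 2016.
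\bibitem{KS} V. Kanade and T. Steinke. Learning hurdles for sleeping experts. ACM Transactions on Computation Theory, 2014.
\bibitem{KMOW} P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
\bibitem{Oko} P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.
\bibitem{PSS} C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. FOCS, 2008.
\bibitem{RRS} P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC, 2017.
\bibitem{RY} G. N. Rothblum and G. Yona. Multi-group agnostic PAC learnability. ICML, 2021.
\bibitem{RS} T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. NeurIPS, 2017.
\bibitem{SH} A. Schmidhuber and M. B. Hastings. The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672, 2026.
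\bibitem{TH} C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
\bibitem{YZ} Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. CRYPTO, 2016.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:pay}}\label{app:pay}

Choose an even $k\ge4$ such that noisy $(k-1)$-XOR is hard with $n^{c+1}$ samples, and let $\gamma=\rho3^{-k}/k$. Fix a rational $\theta\in(0,1)$ such that $\zeta=\theta^3/2$ satisfies $(k+1)\zeta\le\gamma/4$. Let $\kappa=\gamma\theta/32$.

We use the instance of Section~\ref{sec:hard} with the source of Lemma~\ref{lem:source}(a), with two changes. First, given $s_i$, the signs $e_t$ of block $i$ are independent with mean $\delta s_i$, where $\delta=\theta r^{-1/3}$. Second, for each $j$ we add the complement $\bar g_j$ of $g_j$ as a group with list $\F$. This creates no new intersections.

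In this appendix $\beta=\delta r$, so that $\E[B_i\mid X]=\beta\nu_i$ and $\beta M=\theta M^{1/3}T^{2/3}$. The score of a block is still $r$ minus twice the loss, so a round in which the learner asks for the label contributes $-1$.

\paragraph{Step 1: the score of a block.}
We claim that
\begin{equation}\label{eq:payblock}
\E[S_i(R)\mid X]\le\beta(\nu_i+\zeta)\ \text{ if }\nu_i\ge0,\qquad
\E[S_i(R)\mid X]\le0\ \text{ if $R$ does not cover block $i$}.
\end{equation}
The second bound follows as in Lemma~\ref{lem:block}(c), since the decision to ask is also independent of $\sigma_t$.

For the first bound, condition on $X$ and let $q$ be the expected number of labels bought in block $i$. For a round $t$ of this block, let $O_t$ consist of the learner's coins, all the recommendations, the earlier blocks, and the signs $e_u$ of the rounds $u<t$ of this block whose labels were bought. Then $O_t$ determines the learner's action in round $t$. At the start of the block, $O_t$ is independent of $s_i$.

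A sign with mean $\pm\delta$ has Kullback--Leibler divergence at most $\delta^2$ from a uniform sign. Each purchase therefore reveals at most $\delta^2$ nats about $s_i$. By the chain rule, the mutual information between $s_i$ and $O_t$ is at most $\delta^2q$. Pinsker's and Jensen's inequalities give
\[
\E\bigl|\E[s_i\mid O_t]-\nu_i\bigr|\le\delta\sqrt{2q}.
\]
Given $O_t$, a round without a purchase has expected score at most $\delta\,|\E[s_i\mid O_t]|$. Summing over the block and maximizing over $q$,
\[
\E[S_i(R)\mid X]\ \le\ r\delta\bigl(\nu_i+\delta\sqrt{2q}\bigr)-q\ \le\ \beta\nu_i+\tfrac12r^2\delta^4\ =\ \beta(\nu_i+\zeta).
\]
This proves \eqref{eq:payblock}. In particular, $\E W\le\zeta\beta M$ for a null source.

\paragraph{Step 2: adding the reliable experts one at a time.}
Suppose that the theorem fails for all large $n$. Then every regret and every gain on our sequences is at most $U=\kappa M^{1/3}T^{2/3}/n=\gamma\beta M/(32n)$.

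Fix a typical secret. For a pool $R\subseteq R_I$, let $u_i(R)=\beta\nu_i$ if $R$ covers block $i$, and $u_i(R)=0$ otherwise. Define
\[
\Delta_i(R)=u_i(R)-\E[S_i(R)\mid X],\qquad\Delta(R)=\sum_i\Delta_i(R).
\]
A block covered by $R$ has $\nu_i\ge0$, so \eqref{eq:payblock} gives $\Delta_i(R)\ge-\zeta\beta$ for every block. The default expert has expected score $0$, so the regret bound for $g_0$ gives $\Delta(\{f_0\})\le2U$.

Let $R^+=R\cup\{f_j\}$ with $j\in I$ and $f_j\notin R$. On the blocks of $g_j$, the target $u_i(R^+)$ is the expected score of $f_j$. The regret bound for $g_j$ therefore gives
\[
\sum_{i:\,j\in x_i}\Delta_i(R^+)\le2U .
\]
On the blocks of $\bar g_j$ we have $u_i(R^+)=u_i(R)$. This group can hide $f_j$, so the bound on its gain gives
\[
\sum_{i:\,j\notin x_i}\Delta_i(R^+)\ \le\ \sum_{i:\,j\notin x_i}\Delta_i(R)+2U\ \le\ \Delta(R)+\zeta\beta\,|\{i:j\in x_i\}|+2U .
\]
Add the two inequalities and iterate over $j\in I$. Each $x_i$ has $k$ elements, so
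\[
\Delta(R_I)\le(4n+2)U+k\zeta\beta M .
\]

\paragraph{Step 3: the test.}
Since the source is planted, $\E\sum_i(u_i(R_I)-B_i)\ge\gamma\beta M$. By the bound on the gain of $g_0$, passing from $R_I$ to $\F$ lowers the expected total score by at most $2U$. Hence
\[
\E W\ \ge\ (\gamma-k\zeta)\beta M-(4n+4)U\ \ge\ \Bigl(\frac{3\gamma}4-k\zeta\Bigr)\beta M\ \ge\ \zeta\beta M+\frac\gamma2\,\beta M .
\]
This exceeds the bound for a null source by $\gamma\beta M/2$. Thus $O((T/(\beta M))^2)=O(r^{2/3})$ copies of $W$ distinguish the two cases, in polynomial time and from $O(n^c)$ samples. This contradicts the XOR assumption. \qed

\end{document}
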